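# Nearly tight bounds for deterministic primal and dual algorithms for convex generalized fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dinkelbach-type algorithm for convex generalized fractional programs, the dual algorithm of Barros, Frenk, Schaible and Zhang, and their scaled versions are built from two subproblems: a scaled parametric problem and a single-ratio problem. We bound the number of subproblems needed by the best deterministic algorithm that has no other access to the data, when the number of variables is unrestricted. Suppose that there are $m\ge2$ ratios with values in $[0,1]$ and denominators in $[1,\kappa]$, $\kappa\ge2$, and let $L=\ln(1/\varepsilon)\ge1$. Then accuracy $\varepsilon$ requires $\Omega(L/\ln(2+L/(m\ln\kappa)))$ subproblems. The hard instances, which depend on $\varepsilon$, can be chosen with strictly convex quadratic numerators and linear denominators on a simplex. We also give a new scaling rule which, for fixed $\kappa$, needs $O(L/\ln(2+L/(m\ln m)))$ parametric problems and no single-ratio problem. For fixed $\kappa$ the two bounds agree up to a constant factor unless $m<L<m\ln^2m$, and in that range they differ by a factor $O(\ln\ln 4m)$.

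*Keywords:* Generalized fractional programming; Dinkelbach-type algorithms; Duality; Scaling; Lower bounds; Oracle complexity

## 1. Introduction

A generalized fractional program asks for a point at which the largest of $m$ ratios is as small as possible. Most algorithms for it solve a sequence of simpler problems. Crouzeix et al. [6] extended the parametric method of Dinkelbach [8] to several ratios, and in [7,9] the rows of the parametric problem were scaled by the current denominators. For convex programs, Barros et al. [1] added a second subproblem, in which the ratios are aggregated into one. Their dual algorithm alternates between the two subproblems. It converges at least linearly, and both it and its scaled version converge superlinearly under a uniqueness condition that follows from strict convexity. Related methods can be found in [2,3,5].

Rates for the scaled primal method under regularity assumptions are given in [4], and Gugat [11] describes, for a class of these programs, a method that always converges superlinearly. Such results concern the tail of the iteration on one instance. They do not say when a method is guaranteed to do better than bisection.

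More is known for a single ratio, where the task is to find the root of a concave function. Minimax search for such a root goes back to Gross and Johnson [10], and Radzik [15] bounded the number of Newton steps. The recent preprint [17] obtains minimax rates for deterministic algorithms that see the solutions of the parametric problems. These lower bounds do not apply to the methods of [1], whose second subproblem solves a single-ratio program at once. We know of no lower bound that allows both subproblems and arbitrary scaling.

This paper determines how far the methods of [1] can be improved. Let the ratios lie in $[0,1]$ and the denominators in $[1,\kappa]$, with $m,\kappa\ge2$. Let $N$ be the worst-case number of subproblems that the best deterministic algorithm needs for accuracy $\varepsilon=e^{-L}$, $L\ge1$. We prove that

$$
\frac{L}{18\ln\big(2+L/(m\ln\kappa)\big)}\ \le\ N\ \le\ \frac{C\,L}{\ln(2+L/M)}, \tag{1}
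$$

where $C$ is an absolute constant and

$$
M:=m\,\min\{m,\kappa^2\}\,\ln(m\kappa)\,\ln^3\kappa .
$$

Thus no combination of the two subproblems beats bisection by more than a constant factor while $L\le m\ln\kappa$. At high accuracy the best possible gain is a factor of order $\ln L$, and it is attained without single-ratio problems.

Section 2 describes the class of algorithms. In Section 3 we prove the lower bound for linear ratios, using a resisting oracle in the sense of Nemirovsky and Yudin [13]. Section 4 transfers it to strictly convex quadratic-linear ratios, which satisfy the condition for superlinear convergence in [1]. The new algorithm is presented and analyzed in Section 5.

## 2. Algorithms based on the two subproblems

Let $\mathcal X\subset\mathbb R^n$ be nonempty, compact and convex. For $i=1,\dots,m$ let $f_i$ be convex and $g_i$ concave, both continuous on $\mathcal X$. We consider

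$$
(P)\qquad \mu^*:=\min_{x\in\mathcal X}\rho(x),\qquad \rho(x):=\max_i\frac{f_i(x)}{g_i(x)} .
$$

For $m\ge2$ and $\kappa\ge2$, the class $\mathcal C(m,\kappa)$ consists of all such programs, with $n$ arbitrary, that satisfy

$$
1\le g_i\le\kappa,\qquad 0\le f_i\le g_i\qquad\text{on }\mathcal X .
$$

Write $f,g$ for the vectors of numerators and denominators, $\Sigma$ for the unit simplex in $\mathbb R^m$, and $\mathbf 1$ for the vector of ones. The *single-ratio problem* for $y\in\Sigma$ is

$$
(S_y)\qquad c(y):=\min_{x\in\mathcal X}\frac{y^Tf(x)}{y^Tg(x)} .
$$

**Lemma 2.1** ([1, Section 3]). *We have $c(y)\le\mu^*$ for all $y\in\Sigma$, with equality for some $y_*\in\Sigma$.*

The *scaled parametric problem* for $\mu\in[0,1]$ and a vector $w>0$ is

$$
(P_{\mu,w})\qquad F_w(\mu):=\min_{x\in\mathcal X}\max_i\frac{f_i(x)-\mu g_i(x)}{w_i}.
$$

By the minimax theorem [16], $F=F_w(\mu)$ if and only if there are a solution $x\in\mathcal X$ and a multiplier $y\in\Sigma$ with

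$$
f(x)-\mu g(x)\le Fw, \tag{2}
$$

$$
y^T\big(f(x')-\mu g(x')\big)\ge F\,y^Tw\qquad\text{for all }x'\in\mathcal X. \tag{3}
$$

It follows that $F$ has the sign of $\mu^*-\mu$. Moreover, $\rho(x)\le\mu$ if $F\le0$, and $c(y)\ge\mu$ if $F\ge0$.

A *call* specifies one subproblem. The *answer* consists of its optimal value, an optimal solution $x$, the vectors $f(x)$ and $g(x)$, and, for a parametric call, a multiplier. An *algorithm* chooses each call, and finally an estimate of $\mu^*$, as an arbitrary function of the earlier answers. Only calls are counted. We denote by $N(\varepsilon,m,\kappa)$ the least number of calls with which some algorithm guarantees an error at most $\varepsilon$ on $\mathcal C(m,\kappa)$, whichever valid answers it receives. Throughout, $L:=\ln(1/\varepsilon)\ge1$.

All four algorithms compared in [1] are of this kind, if the starting point is taken from one call.

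- The Dinkelbach-type algorithm uses $w=\mathbf 1$.
- Its type-2 version uses $w=g(x)$, with $x$ the previous solution.
- The dual algorithm alternates between $(P_{\mu,\mathbf 1})$ and $(S_y)$.
- Its type-2 version uses $w=g(x)$, with $x$ the solution of the last single-ratio problem.

Theorem 3.1 of [1] gives $N=O(\kappa L)$, and bisection gives $N=O(L)$. Methods that read the data directly, such as the interior-point method of [14], are not covered.

In both subproblems the returned point minimizes $y^T(f-\mu g)$ over $\mathcal X$, where $\mu:=c(y)$ for a single-ratio call. The minimum is $v=Fy^Tw$ for a parametric call and $v=0$ for a single-ratio call. We call the inequality

$$
y^T(f-\mu g)\ge v
$$

the *certificate* of the answer. An answer stays valid when the feasible set is enlarged, provided that the new points satisfy its certificate.

## 3. The lower bound

In this section the variable is $z=(f,g)\in\mathbb R^{2m}$, so that a program is specified by a polytope. Fix the number $k\ge1$ of calls and put

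$$
B:=\lfloor m/2\rfloor,\qquad T:=\lfloor k/B\rfloor+1,\qquad q:=\min\Big\{\frac1{28},\frac{\ln\kappa}{56T}\Big\},\qquad \lambda:=\frac1{1-14q}. \tag{4}
$$

Then $k<BT$. Since $\ln\lambda\le28q$, we also have $\lambda^T\le\sqrt\kappa$.

Group the ratios into $B$ *blocks* of two. If $m$ is odd, the last ratio forms an extra block, which consists of the single point $(f,g)=(0,1)$ and is regarded as closed from the start. Each block has its own polytope, and the feasible set is their product.

For an affine function $\varphi$ on $[0,1]$ and $s\in[1,\kappa]$, let $[\varphi,s]$ be the point of a block with numerators $s\varphi(0)$, $s\varphi(1)$ and both denominators equal to $s$. For the weights $(1-\theta,\theta)$ on the block, the value of $y^T(f-\mu g)$ at this point is

$$
s\,(\varphi(\theta)-\mu). \tag{5}
$$

The adversary below keeps adding points with slightly smaller ratios, and it must protect the certificates already issued. It protects a single-ratio certificate by moving the best weights of every block away from the weights in the call. It protects a parametric certificate by narrowing the range of $s$. That range is a limited resource, but each call uses it in only one block.

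**Procedure 3.1** (Adversary).

*Step 0.* Let $r_0:=2/3$. For $j=1,\dots,B$ let $\theta^j_0:=1/2$ and $n_j:=0$, and declare block $j$ empty and *open*. Perform Steps 1–4 for $t=1,\dots,k$.

*Step 1.* Receive call $t$. Choose $\sigma_t\in\{3,5\}$ and $\tau^j_t\in\{-1,1\}$, and let

$$
r_t:=r_{t-1}-\sigma_tq^t,\qquad \theta^j_t:=\theta^j_{t-1}+\tau^j_t(2q)^t,\qquad \ell_t:=r_t-7q^{t+1}.
$$

For a call $(P_{\mu,w})$, take all $\tau_t^j=1$ and choose $\sigma_t$ so that

$$
|\mu-r_t|\ge q^t. \tag{6}
$$

For a call $(S_y)$, write the part of $y$ in block $j$ as a nonnegative multiple of $(1-\theta^j,\theta^j)$. Take $\sigma_t=3$ and choose the signs so that

$$
|\theta^j-\theta^j_t|\ge(2q)^t\qquad\text{for all }j. \tag{7}
$$

*Step 2.* Add to each open block $j$ the four points $[\varphi,s]$ with

$$
\varphi(\theta)=r_t\pm2^{-t}(\theta-\theta_t^j),\qquad s\in\{\lambda^{n_j},\kappa\lambda^{-n_j}\}.
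$$

*Step 3.* Let $Z_t$ be the product of the convex hulls of the blocks, and answer the call for $Z_t$. For a parametric call, solve the problem in each block separately and return the multiplier of one block with the largest value, extended by zeros.

*Step 4.* If the call was parametric and the chosen block $j$ is open, increase $n_j$ by one. If now $n_j=T$, add the point $[\ell_t,\sqrt\kappa]$ to this block and declare it *closed*.

The choices (6) and (7) are possible because the two candidates differ by $2q^t$ and $2(2q)^t$, respectively. The procedure makes sense for every real $\mu$.

Let $Z^+$ be the product of the convex hulls at the end. Let $Z^-$ be obtained from it by adding $[\ell_k,\sqrt\kappa]$ to every block that is still open. Thus $Z_1\subseteq\dots\subseteq Z_k\subseteq Z^+\subseteq Z^-$.

With $\ell_0:=r_0-7q$ we have $\ell_{t+1}-\ell_t\ge(2-7q)q^{t+1}>0$. Hence $5/12\le\ell_t<r_t\le2/3$. Also $|\theta^j_t-1/2|\le 2q/(1-2q)\le1/13$. Therefore all these polytopes satisfy

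$$
1\le g_i\le\kappa,\qquad 0\le f_i\le0.97\,g_i, \tag{8}
$$

and define programs in $\mathcal C(m,\kappa)$.

When a single block is considered we drop the index $j$ and write

$$
h_t(\theta):=r_t-2^{-t}|\theta-\theta_t|
$$

for the minimum of the two functions in Step 2.

**Lemma 3.1.** *If a point $[\varphi,s]$ is added to a block after answer $t$, either in the procedure or in forming $Z^-$, then*

$$
\varphi(\theta)\ge b_t(\theta):=\ell_t-2^{-t-1}|\theta-\theta_t|\qquad\text{for all }\theta\in[0,1].
$$

**Proof.** Since $2^{-t-1}|\theta_{t+1}-\theta_t|=q^{t+1}$, we have

$$
h_{t+1}(\theta)\ge r_t-6q^{t+1}-2^{-t-1}|\theta-\theta_t|=b_t(\theta)+q^{t+1}.
$$

Hence $b_{t+1}\ge h_{t+1}-7q^{t+2}\ge b_t$. A later point satisfies either $\varphi\ge h_{t'}\ge b_{t'-1}$ for some $t'>t$, or $\varphi=\ell_{t'}\ge b_{t'}$ for some $t'\ge t$. In both cases $\varphi\ge b_t$. $\square$

**Lemma 3.2.** *All $k$ answers are valid for both $Z^+$ and $Z^-$.*

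**Proof.** Consider the certificate of answer $t$, and a block on which $y$ is a positive multiple of $(1-\theta,\theta)$. Since the feasible set is a product, it suffices to show that later points do not lower the minimum of (5) over this block. Closed blocks receive no further points, so assume that the block was open in Step 2 of round $t$.

Let $s_-\le s_+$ be the values of $s$ used in that step, and put

$$
p:=2^{-t}|\theta-\theta_t|,\qquad a:=h_t(\theta)-\mu .
$$

At the time of the answer, the minimum of (5) is at most $\min\{s_-a,s_+a\}$. A later point $[\varphi,s]$ has $s\in[s_-,s_+]$, and Lemma 3.1 gives

$$
\varphi(\theta)-\mu\ge a+\tfrac12p-7q^{t+1}. \tag{9}
$$

If $p\ge14q^{t+1}$, its value is at least $sa\ge\min\{s_-a,s_+a\}$. This covers all single-ratio calls, because (7) gives $p\ge q^t$.

Now let $p<14q^{t+1}$. Then the call was parametric and the counter of this block was increased, so $s\in[\lambda s_-,s_+/\lambda]$. By (6) we have $|a|\ge q^t-p\ge q^t/2$, and (9) yields $\varphi(\theta)-\mu\ge a-14q|a|$. For $a>0$ the value of the new point is therefore at least

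$$
\lambda s_-(1-14q)a=s_-a .
$$

For $a<0$ it is at least $s_+(1-14q)(1+14q)a\ge s_+a$. $\square$

**Lemma 3.3.** *The optimal values satisfy $\mu^*(Z^+)-\mu^*(Z^-)\ge7q^{k+1}$.*

**Proof.** Every block of $Z^-$ contains a point whose ratios are at most $\ell_k$, so $\mu^*(Z^-)\le\ell_k$.

Since $k<BT$, some block of $Z^+$ is open. For this block and $t<k$,

$$
2^{-t}|\theta_k-\theta_t|\le\frac{2q^{t+1}}{1-2q}\le3q^{t+1}\le r_t-r_k .
$$

Hence $h_t(\theta_k)\ge r_k$ for all $t\le k$. The vector $y$ with weights $(1-\theta_k,\theta_k)$ on this block thus has $c(y)\ge r_k$. By Lemma 2.1, $\mu^*(Z^+)\ge r_k=\ell_k+7q^{k+1}$. $\square$

**Theorem 3.1.** *Every deterministic algorithm that makes at most $k$ calls has error at least $3q^{k+1}$, with $q$ as in (4), for some program in $\mathcal C(m,\kappa)$ with linear ratios and some valid answers. Consequently,*

$$
N(\varepsilon,m,\kappa)\ge\frac{L}{18\ln\big(2+L/(m\ln\kappa)\big)} .
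$$

**Proof.** We may assume that exactly $k$ calls are made. By Lemma 3.2 the algorithm gives the same estimate for $Z^+$ and $Z^-$, so the first claim follows from Lemma 3.3.

Let $k=N(\varepsilon,m,\kappa)$. We have $k\ge1$ since $\varepsilon<1/2$, and we may assume $k\le L$. From $T\le1+3k/m$ we obtain

$$
\frac1q\le81+\frac{168\,k}{m\ln\kappa}\le\Big(2+\frac{L}{m\ln\kappa}\Big)^9 .
$$

The first claim gives $L\le(k+1)\ln(1/q)\le2k\ln(1/q)$, and the result follows. $\square$

In particular, $T=1$ when $k<\lfloor m/2\rfloor$, and then the error exceeds $81^{-k-1}$. So no superlinear error bound can hold uniformly in $m$.

## 4. A strictly convex version of the lower bound

The programs of Section 3 need not satisfy the uniqueness condition of [1], and the adversary chooses among several optimal solutions. We now show that neither feature is essential.

Given *columns* $z^\nu=(f^\nu,g^\nu)\in\mathbb R^{2m}$, $\nu=1,\dots,n$, and a number $\delta_0>0$, let $\mathcal X$ be the unit simplex in $\mathbb R^n$ and let

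$$
f(x):=\sum_\nu x_\nu f^\nu+\delta_0\|x\|_2^2\,\mathbf 1,\qquad g(x):=\sum_\nu x_\nu g^\nu . \tag{10}
$$

These are quadratic-linear ratios, as in the experiments of [1]. Every function $y^T(f-\mu g)$ with $y\in\Sigma$ is strictly convex, so every subproblem has a unique solution. By Lemmas 3.3 and 4.1 of [1], uniqueness in $(S_{y_*})$ for all optimal $y_*$ implies that both dual algorithms converge superlinearly.

**Theorem 4.1.** *The bounds of Theorem 3.1 also hold for the programs of the form (10) in $\mathcal C(m,\kappa)$, even if each parametric call returns the set of all multipliers. The dimension $n$ and the number $\delta_0$ depend only on $k$, $m$ and $\kappa$.*

**Proof.** Only finitely many polytopes $Z^\pm$ can result from Procedure 3.1. Let $\mathcal V$ be the set of all their vertices, and let $n:=(k+1)|\mathcal V|$. Define

$$
\delta_t:=4\kappa\sqrt{\delta_{t-1}},\qquad t=1,\dots,k,
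$$

with $\delta_0$ so small that $\delta_0<\delta_1<\dots<\delta_k\le q^{k+1}/8$. For $z=(f,g)$ write $a_\mu(z):=f-\mu g$, and let $d:=(\mathbf 1,0)$.

We run Procedure 3.1 in the background. Let $\mathcal V_t$ consist of the points of $\mathcal V$ that satisfy its first $t$ certificates. These sets decrease. By Lemma 3.2 each of them contains the vertices of the final polytopes $Z^\pm$, so $Z_t\subseteq\operatorname{conv}\mathcal V_t$.

In round $t$ we fix some further columns, all in $\operatorname{conv}\mathcal V_t+\delta_{t-1}d$. We then answer the call exactly on the face of $\mathcal X$ spanned by the columns fixed so far. We shall ensure two properties.

(a) Every column fixed so far lies within $\delta_t$ of $Z_t$ in the maximum norm.

(b) Every certificate $y^T(f-\mu g)\ge v$ of this answer satisfies $y^Ta_\mu(z)\ge v+\delta_0-\delta_t$ for all $z\in\mathcal V_t$.

Write $\delta:=\delta_{t-1}$ and $\zeta:=\sqrt\delta$.

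*Single-ratio calls.* Pass $(S_y)$ to the procedure, which returns a point $\bar z$ and a value $\bar c$. Add the column $\bar z+\delta d$. Property (a) is clear. The value $\mu$ on the current face is at most $\bar c+2\delta$, as the new vertex shows. Hence $y^Ta_\mu(z)\ge-2\kappa\delta$ on $\mathcal V_t$, which gives (b).

*Parametric calls.* Given $(P_{\mu,w})$, pass $(P_{\mu+2\delta,w})$ to the procedure, which returns $\bar z$, $\bar y$ and $\bar F$. Add the columns

$$
(1-\zeta)\bar z+\zeta z+\delta d,\qquad z\in\mathcal V_t .
$$

They lie within $\kappa\zeta+\delta\le\delta_t$ of $\bar z$, which gives (a).

Every column satisfies $\bar y^Ta_\mu\ge\bar F\bar y^Tw$. For the new columns this follows from the definition of $\mathcal V_t$. An old column lies within $\delta$ of some $z'\in Z_t$, so its value is at least

$$
\bar y^Ta_\mu(z')-2\delta\ \ge\ \bar y^Ta_{\mu+2\delta}(z')\ \ge\ \bar F\bar y^Tw .
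$$

The quadratic term is nonnegative, so the value $F$ on the current face is at least $\bar F$.

Let $y$ be any multiplier on this face, and let $v=Fy^Tw$. By (2) for $\bar z$,

$$
y^Ta_\mu(\bar z)\le\bar Fy^Tw+2\kappa\delta\le v+2\kappa\delta .
$$

Inequality (3), at the vertex belonging to $z\in\mathcal V_t$, reads

$$
(1-\zeta)y^Ta_\mu(\bar z)+\zeta y^Ta_\mu(z)+\delta+\delta_0\ge v .
$$

Together these give $y^Ta_\mu(z)\ge v-3\kappa\zeta$, which implies (b).

*Completion.* After round $k$ we form two programs. For each sign, we fill the remaining columns with all vertices of $Z^\pm+\delta_kd$, with repetitions. By (8) both programs belong to $\mathcal C(m,\kappa)$.

Consider a certificate from round $t$. By (b), every later column satisfies $y^Ta_\mu\ge v+\delta_0$. Write a point of $\mathcal X$ as $x=(1-\alpha)x'+\alpha x''$, with $x'$ on the face of round $t$ and $x''$ supported on later columns. Then $\|x\|_2^2\ge(1-\alpha)\|x'\|_2^2-\alpha$, and so

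$$
y^T\big(f(x)-\mu g(x)\big)\ge(1-\alpha)v-\alpha\delta_0+\alpha(v+\delta_0)=v .
$$

Thus all answers, including all returned multipliers, are valid for both programs. Conversely, a multiplier for the whole simplex is a multiplier for the face, because the two values agree. The algorithm therefore cannot distinguish the programs.

By (a) and the choice of the last columns, the sets $\{(f(x),g(x)):x\in\mathcal X\}$ and $Z^\pm$ are within Hausdorff distance $2\delta_k$ in the maximum norm. Their optimal values thus differ by at most $4\delta_k$. By Lemma 3.3, the values of the two programs differ by at least $7q^{k+1}-8\delta_k\ge6q^{k+1}$. The proof now ends like that of Theorem 3.1. $\square$

The algorithm may even be told every column as soon as it is fixed in rounds $1,\dots,k$. In particular, it does not help to evaluate $f$ and $g$ at convex combinations of earlier solutions.

## 5. A scaling rule that nearly attains the bound

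If $w$ is a good estimate of the denominators at the optimum, then $\mu+F_w(\mu)$ should be close to $\mu^*$. This is the idea behind the scaling in [7,9], where $w$ is the latest vector of denominators. We shall instead learn $w$ from the failures of this prediction.

A prediction that is too high yields a linear inequality for the optimal denominators. A prediction that is too low yields a linear inequality for the optimal dual vector $y_*$. We collect these inequalities in polytopes $W$ and $U$. Failures are counted with potential functions, as in mistake bounds for on-line learning [12], and an enclosing interval is kept, as in [3].

Fix $\eta\in(0,1/4]$ and let $\beta:=\eta/(2m\ln\kappa)$, so that $\beta m<1/2$. For positive vectors define

$$
R(u):=\sum_i\Big(u_i-\frac1m\Big)\ln u_i,\qquad \Psi_u(w):=\ln(u^Tw)-\beta\sum_i\ln w_i .
$$

On the relative interior of $\Sigma$ the function $R$ is nonnegative and strictly convex, and it tends to infinity at the boundary. The function $\Psi_u$ is quasiconvex. Minimizing these functions over stored polytopes requires no calls.

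The algorithm keeps an interval $[\mu_-,\mu_+]$ containing $\mu^*$. To *test* a number $\nu$ means to find the sign of $\mu^*-\nu$ and to shorten the interval accordingly. This takes the call $(P_{\nu,\mathbf 1})$ if $\nu\in[0,1]$, and no call otherwise.

**Algorithm 5.1.**

*Step 0.* Let $[\mu_-,\mu_+]:=[0,1]$, $W:=[1,\kappa]^m$ and $U:=\Sigma$.

*Step 1.* Let $\mu:=\mu_-$ and $D:=\mu_+-\mu_-$. **If** $D\le\varepsilon$ **Then Stop**.

*Step 2.* Let $u$ minimize $R$ over $U$, and let $w$ minimize $\Psi_u$ over $W$. Call $(P_{\mu,w})$ to obtain $F$, $x$ and $y$.

*Step 3.* Test $\mu+F-\eta D$ and $\mu+F+\eta D$.

*Step 4.* **If** $\mu^*<\mu+F-\eta D$ (an *overshoot*), **Then** let

$$
W:=W\cap\{w':\ y^Tw'\ge(1+\eta/3)\,y^Tw\} \tag{11}
$$

and perform $\lceil\log_2(2\kappa^2/\eta)\rceil$ bisection steps.

**If** $\mu^*>\mu+F+\eta D$ (an *undershoot*), **Then** let

$$
U:=U\cap\{u':\ u'^Tg(x)\le(1-3\eta/4)\,u'^Tw\}. \tag{12}
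$$

In all cases **GoTo** Step 1.

In each iteration write $e:=\mu^*-\mu\in[0,D]$. Let $x_*$ be optimal for $(P)$, let $y_*$ be as in Lemma 2.1, and put

$$
\hat y:=(1-\alpha)y_*+\frac{\alpha}{m}\mathbf 1,\qquad \alpha:=\frac{\eta}{8\kappa}.
$$

The next lemma shows in particular that Step 2 is well defined.

**Lemma 5.1.** *At all times $g(x_*)\in W$ and $\hat y\in U$. Moreover, whenever Step 2 returns a point $x$, the vector $g(x)$ belongs to the current set $W$.*

**Proof.** Consider an overshoot, so that $F>e+\eta D$. Let $x'\in\mathcal X$ satisfy $\rho(x')\le\mu^*+\eta D/2$. By (3),

$$
Fy^Tw\le(e+\eta D/2)\,y^Tg(x').
$$

Since $e\le D$, this gives

$$
\frac{y^Tg(x')}{y^Tw}\ge\frac{1+\eta}{1+\eta/2}\ge1+\frac\eta3 .
$$

So $g(x')$ satisfies the new inequality in (11). This applies to $x'=x_*$.

It also applies to the point $x'$ returned in Step 2 of any later iteration, whose data we mark by primes. Indeed, $D'\le\eta D/(2\kappa^2)$ after the bisection steps. Evaluating the parametric problem at $x_*$ shows that $0\le F'\le\kappa e'$. Hence (2) gives

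$$
\rho(x')\le\mu'+\kappa F'\le\mu^*+\kappa^2D'\le\mu^*+\eta D/2 .
$$

Now consider an undershoot, so that $0\le F<(1-\eta)e$. From $c(y_*)=\mu^*$ and (2) we obtain

$$
e\,y_*^Tg(x)\le y_*^T\big(f(x)-\mu g(x)\big)\le Fy_*^Tw\le(1-\eta)\,e\,y_*^Tw .
$$

The vector $\xi:=g(x)-(1-3\eta/4)w$ therefore satisfies $y_*^T\xi\le-\eta/4$. Its components are at most $\kappa$, so $\hat y^T\xi\le-(1-\alpha)\eta/4+\eta/8\le0$. $\square$

The last statement of the lemma links the two polytopes. Because $g(x)$ was a candidate when $w$ was chosen, an undershoot must cut off $u$ by a definite margin.

**Lemma 5.2.** *The number of undershoots is at most*

$$
J:=192\,\min\{m,\kappa^2\}\,\eta^{-2}\ln(8m\kappa/\eta).
$$

**Proof.** Consider an undershoot, and let $u'$ minimize $R$ over the new set $U$. By Lemma 5.1 we have $\Psi_u(w)\le\Psi_u(g(x))$. Together with (12) this yields

$$
\ln\frac{u^Tg(x)}{u^Tw}\ge-\beta m\ln\kappa=-\frac\eta2,\qquad \ln\frac{u'^Tg(x)}{u'^Tw}\le-\frac{3\eta}4 .
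$$

Hence $|\ln(u'^Th/u^Th)|\ge\eta/8$ for $h=g(x)$ or for $h=w$. Put $t_i:=u'_i/u_i$. Since $h\in[1,\kappa]^m$, it follows that $\|u'-u\|_1\ge\eta/(8\kappa)$, and that $|\ln t_j|\ge\eta/8$ for some $j$.

The point $u'$ lies in the old set $U$, so $\nabla R(u)^T(u'-u)\ge0$. Therefore

$$
R(u')-R(u)\ge\sum_iu_i'\ln t_i+\frac1m\sum_i(t_i-1-\ln t_i)\ge\frac{\eta^2}{128\kappa^2}+\frac{\eta^2}{192\,m}.
$$

For the first sum we used Pinsker's inequality. For the second we used that $\exp(s)-1-s$ is convex, has its minimum $0$ at $s=0$, and is at least $s^2/3$ for $|s|\le1$.

Each undershoot thus raises $\min_UR$ by at least $\eta^2/(192\min\{m,\kappa^2\})$. On the other hand, $0\le\min_UR\le R(\hat y)\le\ln(8m\kappa/\eta)$ at all times. $\square$

**Lemma 5.3.** *While $U$ is unchanged, at most $160\,m\,\eta^{-3}\ln^2\kappa$ overshoots occur.*

**Proof.** During such a period $u$ is fixed. Consider an overshoot, let $w'$ minimize $\Psi_u$ over the new set $W$, and put $t_i:=w_i'/w_i$. By (11), $t_j\ge1+\eta/3$ for some $j$. The optimality condition $\nabla\Psi_u(w)^T(w'-w)\ge0$ gives

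$$
\frac{u^Tw'}{u^Tw}\ \ge\ 1-\beta m+\beta\sum_it_i\ =\ (1-\beta m-\beta)+2\beta\,\frac{1+t_j}2+\beta\sum_{i\ne j}t_i .
$$

The right-hand side is a convex combination of $1$, $(1+t_j)/2$ and the other $t_i$. By concavity of the logarithm,

$$
\Psi_u(w')-\Psi_u(w)\ge\beta\ln\frac{(1+t_j)^2}{4t_j}\ge\beta\ln\Big(1+\frac{\eta^2}{39}\Big)\ge\frac{\beta\eta^2}{40}.
$$

On $[1,\kappa]^m$ the values of $\Psi_u$ lie in $[-\eta/2,\ln\kappa]$, an interval of length at most $2\ln\kappa$. The claim follows from the definition of $\beta$. $\square$

**Theorem 5.1.** *For every program in $\mathcal C(m,\kappa)$, Algorithm 5.1 stops after at most*

$$
3\Big\lceil\frac{L}{\ln(1/(2\eta))}\Big\rceil+O(M\eta^{-7})
$$

*calls, all of them parametric. Its answers provide $x\in\mathcal X$ and $y\in\Sigma$ with $\rho(x)-c(y)\le\varepsilon$. Consequently,*

$$
N(\varepsilon,m,\kappa)=O\Big(\frac{L}{\ln(2+L/M)}\Big).
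$$

*The implied constants are absolute.*

**Proof.** An iteration without an overshoot or undershoot uses at most three calls and multiplies $D$ by at most $2\eta$. This gives the first term.

By Lemmas 5.2 and 5.3, there are at most $(J+1)(1+160\,m\,\eta^{-3}\ln^2\kappa)$ other iterations. Each uses $O(\eta^{-1}\ln\kappa)$ calls, and $J=O(\min\{m,\kappa^2\}\,\eta^{-3}\ln(m\kappa))$. This gives the second term.

The tests that set the final endpoints supply $x$ with $\rho(x)\le\mu_+$ and $y$ with $c(y)\ge\mu_-$. If an endpoint was never changed, any returned $x$, respectively $y$, will do.

If $L\ge4^8M$, take $\eta:=(M/L)^{1/8}$. Then $M\eta^{-7}=\eta L$, and both terms are $O(L/\ln(L/M))$. If $L<4^8M$, bisection attains the stated bound. $\square$

This completes the proof of (1).

**Corollary 5.1.** *Let $m,\kappa\ge2$, $L\ge1$ and $N=N(\varepsilon,m,\kappa)$.*

(a) *If $L\le m\ln\kappa$, then $N=\Theta(L)$.*

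(b) *If $L\ge(m\ln\kappa)^5$, then $N=\Theta(L/\ln L)$.*

(c) *For fixed $\kappa$, we have $N=\Theta\big(L/\ln(2+L/m)\big)$ whenever $L\le m$ or $L\ge m\ln^2m$. In the remaining range this expression determines $N$ up to a factor $O(\ln\ln4m)$.*

*The constants in (a) and (b) are absolute.*

**Proof.** Part (a) is immediate from (1). For (b), note that $M\le(m\ln\kappa)^4$, so $L/M\ge L^{1/5}$.

For (c), we have $M=O(m\ln m)$ when $\kappa$ is fixed. If $L\le m$, both bounds in (1) have order $L$. If $L\ge m\ln^2m$, then $L/(m\ln m)\ge\sqrt{L/m}$, so the two logarithms in (1) have the same order. In general they differ by an additive term $O(\ln\ln4m)$, and each is at least $\ln2$. $\square$

For fixed $m\ge2$ and $\kappa\ge2$, the smallest worst-case error after $k$ calls is therefore $k^{-\Theta(k)}$ as $k\to\infty$, whereas one call suffices for $m=1$.

We have not closed the gap in part (c), and for large $\kappa$ the end of the bisection regime is located only between $m\ln\kappa$ and $M$. Our lower bounds do not cover randomized algorithms, nor classes with a fixed modulus of strong convexity.
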